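# PAC Reinforcement Learning with Overridden Actions: a Threshold at the Squared Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning in a discounted Markov Decision Process (MDP) with $S$ states, $A$ actions and discount factor $\gamma$ when the agent's actions can be overridden. At every step the agent announces a stationary policy, and makes a mistake if that policy is not $\epsilon$-optimal at the current state. The announced action is only guaranteed to be executed with probability $c$. For $c,\gamma\ge 1/2$, we determine the minimax number of mistakes up to logarithmic factors and a fixed power of $\kappa=\max\{2,\ln c/\ln\gamma\}$. If $c\ge\gamma^2$, overrides are free and the rate is $\frac{SA}{\epsilon^2(1-\gamma)^3}$. If $c<\gamma^2$, the rate is $\frac{SA}{\epsilon^\kappa(1-\gamma)^{\kappa+1}}$ for moderately large $S$, and is exponential in $S$ for very small $\epsilon$. One algorithm attains all these rates without knowing $c$.

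## 1 Introduction

Reinforcement learning (RL) agents choose actions partly in order to gather information. Often they do not have the last word: an operator interrupts, a user ignores a recommendation, or an actuator slips. Off-policy methods such as $Q$-learning can still converge to the optimal policy of the undisturbed problem [OA16]. We ask how much more slowly an agent must learn.

We use the PAC-RL criterion of Zhang, Zhou and Ji [ZZJ20]. At each time $t$ the agent holds a stationary policy $\pi_t$, and its *sample complexity* is the number of times that $V^{\pi_t}(s_t)<V^*(s_t)-\epsilon$. Those authors point out that exploration must be aligned with the learned policy, that is, $a_t=\pi_t(s_t)$. However, their criterion evaluates the announced policy, whereas that of Kakade [Kak03] evaluates the agent's actual future behaviour. Their criterion therefore remains meaningful when alignment fails, which suggests a question.

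> *How much alignment does PAC-RL need?*

Under perfect alignment, the lower bound is $\Omega(\frac{SA}{\epsilon^2(1-\gamma)^3})$ [LH12]. The model-free algorithms of [ZZJ20] achieve $\tilde O(\frac{SA}{\epsilon^2(1-\gamma)^{5.5}})$ in general and match the lower bound for small $\epsilon$. The model-based bound of [ML25] is $\tilde O(\frac{SA}{\epsilon^2(1-\gamma)^3}+\frac{S^2A}{\epsilon(1-\gamma)^2})$. We know of no bound under this criterion when actions are overridden.

### 1.1 Our Results

Suppose each announced action is executed with conditional probability at least $c$. Throughout, $\gamma\in[1/2,1)$, $c\in[1/2,1]$ and $\epsilon\in(0,\frac1{1-\gamma}]$. Put
$$H=\frac1{1-\gamma},\quad \delta=\frac\epsilon H,\quad \beta=\min\{c,\gamma^2\},\quad \kappa=\frac{\ln\beta}{\ln\gamma},\quad \rho=\frac{1/\beta-1}{1/\gamma-1}.$$
Then $\beta\ge1/4$, $2\le\kappa\le 2H$ and, by Bernoulli's inequality, $\kappa\le\rho\le4\kappa$. Define the *price of overrides* $\Phi$ by
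$$\psi_m(y)=\min\Big\{y^\kappa,\ \big(1+\rho(y^{1/m}-1)\big)^m\Big\},\qquad \Phi=\max_{1\le y\le1/\delta}\frac{\psi_S(y)}{y^2}.$$
The notation $\tilde O$ hides powers of $\ln(SAH\ln(e/p)/\delta)$. Constants in $O$ and $\Omega$ are absolute.

**Theorem 1.** *For any $p\in(0,1)$, any MDP and any $c$-aligned executor (Definition 1), with probability at least $1-p$ the sample complexity of* UCB-Monotone *is*
$$\tilde O\Big(\kappa^4\,\Phi\,\frac{SA\ln(e/p)}{\epsilon^2(1-\gamma)^3}\Big).$$
*The algorithm does not take $c$ as input.*

The executor in Theorem 1 may be an adversary who knows the MDP. The lower bound needs no adversary.

**Theorem 2.** *Let $S\ge5$, $A\ge2$ and $\delta\le1/16$. For every memoryless executor with alignment $c$ and every algorithm, there is an MDP on which, with probability at least $1/7$, the sample complexity is*
$$\Omega\Big(\frac{\Phi}{\kappa^8\ln^2(1/\delta)}\cdot\frac{SA}{\epsilon^2(1-\gamma)^3}\Big).$$

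Evaluating $\Phi$ exhibits a phase transition.

**Corollary 3.** *For $S,A,\delta$ as in Theorem 2 and constant $p<1/7$, the minimax sample complexity is as follows, up to logarithmic factors and a fixed power of $\kappa$.*

1. *If $c\ge\gamma^2$, it is $\frac{SA}{\epsilon^2(1-\gamma)^3}$.*
2. *If $c<\gamma^2$ and $S\ge\rho^2\ln^2(1/\delta)$, it is $\frac{SA}{\epsilon^\kappa(1-\gamma)^{\kappa+1}}$.*
3. *If $c<\gamma^2$ and $\delta\le2^{-S}$, it is $\chi^S\frac{SA}{\epsilon^2(1-\gamma)^3}$, where $\chi=\frac{1+\rho(v_0-1)}{v_0^2}>1$ and $v_0=\max\{\frac1\gamma,2-\frac2\rho\}$.*

For example, at $\gamma=0.99$, overriding $1.99\%$ of the actions costs at most logarithmic factors. Overriding $5\%$ changes $\epsilon^{-2}$ into about $\epsilon^{-5.1}$ in regime 2.

Our algorithm is model-based and plans exactly. We do not address memory or running time. Appendix A compares the bounds with previous ones.

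### 1.2 Additional Related Works

Safe interruptibility [OA16] and modified-action MDPs [LE21] are the closest settings, and their guarantees are asymptotic. Action-robust RL [TEM19, LZLL23] and adherence-aware advice [CLSW23] also perturb the executed action, but optimize the value of the *perturbed* system. A state that overrides make hard to reach then matters correspondingly less. For us it keeps its full importance.

Several ingredients come from earlier work. The pseudo-regret is from [ZZJ20], and the monotone bonus is from [ZJD21]. A union bound over doubling schedules appears in [ZCLD24], and a discretization of monotone value sequences in [ZZFD26]. With a generative model, [CLZ26] use the fact that two nearby optimistic value functions have a difference of small total variance. Our hard instance combines the waiting state of [LH12] with a standard combination lock. The dependence on $S$ rests on a theorem of Aldous and Shepp [AS87].

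## 2 Preliminaries

An MDP has transition vectors $P_x$ and deterministic rewards $r(x)\in[0,1]$, where $x=(s,a)$. From now on **we divide all rewards by $H$**. Thus $r\in[0,1/H]$, the usual value functions $V^\pi,V^*,Q^*$ lie in $[0,1]$, and the accuracy becomes $\delta$. These functions always refer to the MDP without overrides.

At time $t$ the agent sees $s_t$ and announces a deterministic stationary policy $\pi_t$. An *executor* chooses $a_t$. The agent observes $x_t=(s_t,a_t)$, the reward, and $s_{t+1}\sim P_{x_t}$. Let $\mathcal F_t$ be the history up to and including $\pi_t$.

**Definition 1 (Alignment).** An executor is *$c$-aligned* if $\mathbb P[a_t=\pi_t(s_t)\mid\mathcal F_t]\ge c$ for all $t$. It is *memoryless with alignment $c$* if $a_t\sim K(\cdot\mid\pi_t(s_t))$ for a fixed stochastic matrix $K$ with $\min_aK(a\mid a)=c$.

A stop button pressed independently with probability $1-c$ is a memoryless executor. So is uniformly random action noise.

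**Definition 2 (Sample complexity).** Time $t$ is a *mistake* if $V^*(s_t)-V^{\pi_t}(s_t)>\delta$. The sample complexity is the number of mistakes over all $t\ge1$.

We realize the process by drawing in advance an independent i.i.d. sequence of next states for each pair. Let $\hat P_{x,n}$ be the empirical distribution of the first $n$ entries for $x$. Write $\sigma_x(f)$ and $\hat\sigma_{x,n}(f)$ for the standard deviations of $f$ under $P_x$ and $\hat P_{x,n}$. Inequalities, products and roots of functions are pointwise.

## 3 Technical Overview

**Why the Threshold Is $\gamma^2$.** Consider a choice with gap $\Delta$ located $d$ steps ahead. It causes mistakes when $\gamma^d\Delta>\delta$. Resolving it takes $\Delta^{-2}$ samples, and each sample takes $c^{-d}$ attempts. The cost is therefore about $(\gamma^2/c)^d/\delta^2$. If $c\ge\gamma^2$, the worst depth is zero. Otherwise it is given by $\gamma^d=\delta$, and the cost is $\delta^{-\kappa}$. With few states, depth must be simulated by random delays, which produces the second term of $\psi_S$.

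**Transferring Pseudo-Regret Between Discount Factors.** The error of a greedy policy is at most its $\gamma$-discounted pseudo-regret. An overridden agent can only be relied on to experience the $\beta$-discounted one. Lemma 5 passes from one to the other through the hitting times of level sets.

**Bounding the Pseudo-Regret Without Burn-In.** Below the threshold the hardest choices can have constant gap, so terms that are usually of lower order become dominant. We therefore need a bound that is sharp at every accuracy. We approximate the learned value function at each resolution $d$ by a function of least drift. Monotonicity bounds the entropy of the whole sequence of rounded value functions by about $S/d$, while successive approximations differ by total variance about $d$. These two factors cancel.

## 4 The UCB-Monotone Algorithm

Let $J=\lceil C_0\ln(SAH\ln(e/p)/\delta)\rceil$ and $\iota=J+\ln(1/p)$, where $C_0$ is a large absolute constant. Constants in $O(\cdot)$ in the proofs do not depend on $C_0$.

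**The stages.** Let $n(x)$ be the largest element of $\{0,1,2,4,\dots,2^J\}$ not exceeding the number of executions of $x$. A step that changes $n$ is an *update step*.

**The backup.** Put $F_{x,0}\equiv1$ and, for $n\ge1$,
$$F_{x,n}(V)=\min\big\{1,\ r(x)+\gamma(\hat P_{x,n}V+b_{x,n}(V))\big\},\qquad b_{x,n}(V)=\max\Big\{4\hat\sigma_{x,n}(V)\sqrt{\tfrac\iota n},\ \tfrac{16\iota}n\Big\}.$$

> **Algorithm 1: UCB-Monotone**
>
> Initialize $Q\equiv1$, and always let $V(s)=\max_aQ(s,a)$. For $t=1,2,\dots$:
>
> 1. Announce the greedy policy of $Q$, breaking ties by a fixed rule.
> 2. Record the executed action, the reward and the next state.
> 3. If this is an update step, iterate $Q(x)\leftarrow\min\{Q(x),F_{x,n(x)}(V)\}$ simultaneously for all $x$, and replace $Q$ by the decreasing limit.

## 5 Analysis of Sample Complexity

In this section we prove Theorem 1. A subscript $t$ denotes the value at the beginning of step $t$. Put $F_t(x)=F_{x,n_t(x)}(V_t)$ and $Q_0\equiv1$. Proposition 4 and Lemmas 5–7 are proved in Appendix C.

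**Proposition 4.** *For all $t$, $Q_t=\min\{Q_{t-1},F_t\}$. On an event $E_1$ of probability at least $1-p/3$, $Q_t\ge Q^*$ for all $t$.*

### 5.1 From Short-Horizon Pseudo-Regret to Sample Complexity

Let $P_t$ be the transition matrix of $\pi_t$, and let $D_t=V_t-V^{\pi_t}$. The pseudo-regret of [ZZJ20] is the Bellman error $\phi_t=(I-\gamma P_t)D_t$. We work with its $\beta$-discounted sum
$$u_t=(I-\beta P_t)^{-1}\phi_t.$$
The following lemma does not refer to any algorithm.

**Lemma 5.** *Let $P$ be a stochastic matrix on $S$ states, let $D,\Gamma\in[0,1]^S$ with $\Gamma\ge\beta P\Gamma$, and let $B\ge1$. Suppose that*
$$u:=(I-\beta P)^{-1}(I-\gamma P)D\le B\sqrt\Gamma+\frac{\delta}{4\kappa^2}.$$
*Then $D(s)>\delta$ implies*
$$\Gamma(s)\ge\mu:=\frac{\delta^2}{16e^4\kappa^4B^2\ln^2(5/\delta)\,\Phi}.$$

We will take $\Gamma$ to measure the chance of making progress before the next override. A *budget* is a vector $z\in\mathcal Z=\{\iota,2\iota,4\iota,\dots,2^J\iota\}^{SA}$. Let $|z|=\sum_xz_x$ and
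$$\ell_t^z(x)=\frac{z_x}{\max\{n_t(x),1\}},\qquad g_t^z(x)=\min\{1,\ell_t^z(x)\}\,\mathbb I[n_t(x)<2^J].$$
Functions of pairs are viewed as functions of states through $s\mapsto(s,\pi_t(s))$. Let $\Gamma_t^z$ be the fixed point of the $\beta$-contraction
$$\Gamma\mapsto\beta\big(g_t^z+(1-g_t^z)P_t\Gamma\big).\tag{1}$$
Then $\Gamma_t^z\in[0,1]^S$ and $\Gamma_t^z\ge\beta P_t\Gamma_t^z$.

**Lemma 6.** *Fix $z\in\mathcal Z$, $\mu\in(0,1]$ and $\zeta>0$. With probability at least $1-e^{-\zeta}$,*
$$\sum_{t\ge1}\mathbb I[\Gamma_t^z(s_t)\ge\mu]\le\Big\lceil\frac{\ln(2/\mu)}{\ln(1/\beta)}\Big\rceil\cdot\frac{4\big(2(J+1)|z|+\zeta\big)}{\mu}.$$

### 5.2 Bounding the Short-Horizon Pseudo-Regret

**Lemma 7.** *There is an event $E_2$ of probability at least $1-p/3$ with the following property. On $E_1\cap E_2$, some $z\in\mathcal Z$ with $|z|=O(SA(J^3+\iota))$ satisfies, for all $t$,*
$$u_t\le O(J)\sqrt{\Gamma_t^z+H|z|2^{-J}}.$$

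This budget depends on the whole run. It is used only in the analysis.

### 5.3 Putting Everything Together

Work on $E_1\cap E_2$, and take $z$ from Lemma 7. Since $\kappa\le2H$, a large enough $C_0$ gives $O(J)\sqrt{H|z|2^{-J}}\le\delta/(4\kappa^2)$. Thus Lemma 5 applies to $D_t$ and $\Gamma_t^z$ with $B=O(J)$. By optimism, every mistake has $D_t(s_t)>\delta$. It therefore has $\Gamma_t^z(s_t)\ge\mu$, where $\mu$ is deterministic and $1/\mu=O(\kappa^4J^4\Phi/\delta^2)$.

Apply Lemma 6 to all $(J+1)^{SA}$ budgets, with $\zeta=SA\ln(J+1)+\ln(3/p)$. Because $\Phi\le\delta^{2-\kappa}$ and $\ln(1/\beta)\ge\kappa/H$, the first factor in that lemma is $O(HJ)$. With probability at least $1-p$, the number of mistakes is therefore
$$O\Big(\kappa^4J^6(J^3+\iota)\,\frac{SAH\,\Phi}{\delta^2}\Big).$$
Substituting $\delta=\epsilon/H$ proves Theorem 1. ∎

## References

- [AS87] D. Aldous, L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models*, 1987.
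- [CLSW23] G. Chen, X. Li, C. Sun, H. Wang. Learning to make adherence-aware advice. arXiv:2310.00817.
- [CLZ26] Z. Chen, C. Lu, Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.
- [Kak03] S. Kakade. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, 2003.
- [LE21] E. Langlois, T. Everitt. How RL agents behave when their actions are modified. arXiv:2102.07716.
- [LH12] T. Lattimore, M. Hutter. PAC bounds for discounted MDPs. ALT, 2012.
- [LZLL23] G. Liu, Z. Zhou, H. Liu, L. Lai. Efficient action robust reinforcement learning with probabilistic policy execution uncertainty. arXiv:2307.07666.
- [ML25] J. Ma, W. S. Lee. EUBRL: Epistemic uncertainty directed Bayesian reinforcement learning. arXiv:2512.15405.
- [MP09] A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.
- [OA16] L. Orseau, S. Armstrong. Safely interruptible agents. UAI, 2016.
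- [TEM19] C. Tessler, Y. Efroni, S. Mannor. Action robust reinforcement learning and applications in continuous control. ICML, 2019.
- [ZCLD24] Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.
- [ZJD21] Z. Zhang, X. Ji, S. S. Du. Is reinforcement learning more difficult than bandits? COLT, 2021.
- [ZZFD26] R. Zhou, Z. Zhang, M. Fazel, S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.
- [ZZJ20] Z. Zhang, Y. Zhou, X. Ji. Model-free reinforcement learning: from clipped pseudo-regret to sample complexity. arXiv:2006.03864.

# Appendices

## A Comparison with Previous Works

Logarithmic factors and fixed powers of $\kappa$ are omitted.

| Source | Alignment | Sample complexity |
|---|---|---|
| [LH12] | $c=1$ | at most $S^2AH^3/\epsilon^2$, at least $SAH^3/\epsilon^2$ |
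| [ZZJ20], model-free | $c=1$ | $SAH^{5.5}/\epsilon^2$, and $SAH^3/\epsilon^2$ for small $\epsilon$ |
| [ML25] | $c=1$ | $SAH^3/\epsilon^2+S^2AH^2/\epsilon$ |
| Theorems 1 and 2 | $c\ge\gamma^2$ | $SAH^3/\epsilon^2$, upper and lower |
| Theorems 1 and 2 | $c<\gamma^2$ | $\Phi\cdot SAH^3/\epsilon^2$, upper and lower |

## B Technical Lemmas

**Lemma 8 (Bernstein; [MP09, Theorem 4]).** *Let $\bar Y$ be the mean of $n$ i.i.d. copies of $Y$, and let $\zeta>0$.*

*(a) If $|Y-\mathbb EY|\le M$, then $\bar Y-\mathbb EY\le\sqrt{2\operatorname{Var}(Y)\zeta/n}+M\zeta/n$ with probability at least $1-e^{-\zeta}$.*

*(b) If $Y\in[0,1]$, $n\ge2$ and $\hat\sigma$ is the empirical standard deviation, then $\mathbb EY-\bar Y\le2\hat\sigma\sqrt{\zeta/n}+5\zeta/n$ with probability at least $1-2e^{-\zeta}$.*

**Lemma 9 ([AS87]).** *If $\tau$ is the almost surely finite absorption time of a continuous-time Markov chain with at most $S$ transient states, then $\operatorname{Var}\tau\ge(\mathbb E\tau)^2/S$.*

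**Lemma 10.** *Let $T\le\infty$ be the hitting time of a set, from a fixed state $s$, in a discrete-time Markov chain on $S$ states. If $q=\mathbb E\gamma^T>0$, then $\mathbb E\beta^T\ge1/\psi_S(1/q)$.*

*Proof.* We may assume that $s$ is outside the set. Jensen's inequality gives $\mathbb E\beta^T\ge q^\kappa$, which accounts for the first term of $\psi_S$.

For the second term, let each transition take an independent $\mathrm{Exp}(1)$ time, and let $\tau$ be the resulting hitting time. For $\lambda>0$ put
$$\varphi_\lambda(i)=\mathbb E_ie^{-\lambda\tau}=\mathbb E_i(1+\lambda)^{-T}.$$
On the states where $\varphi_\lambda>0$, consider the chain with rates $P(i,i')\varphi_\lambda(i')/\varphi_\lambda(i)$, absorbed at the set. Its total rate at each transient state, including self-loops, is $1+\lambda$. The ratios telescope along paths, so its absorption time from $s$ has law $e^{-\lambda t}\,\mathbb P[\tau\in dt]/\varphi_\lambda(s)$.

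This law has mean $m_1=-\frac{d}{d\lambda}\ln\varphi_\lambda(s)$ and variance $m_2=\frac{d^2}{d\lambda^2}\ln\varphi_\lambda(s)$. By Lemma 9, the function $\Lambda(\lambda)=\varphi_\lambda(s)^{-1/S}$ satisfies
$$\Lambda''=\Lambda\cdot(m_1^2/S^2-m_2/S)\le0.$$
Concavity, $\Lambda(0+)\ge1$ and $\rho\ge1$ give $\Lambda(\rho\lambda)\le1+\rho(\Lambda(\lambda)-1)$. Take $\lambda=1/\gamma-1$, so that $\rho\lambda=1/\beta-1$. ∎

**Lemma 11.** *For $y,\lambda\ge1$ and integers $m\ge1$:*

*(a) $\psi_m(\lambda y)\le\lambda^\rho\psi_m(y)$.*

*(b) $\psi_{m+1}(y)\le\rho\,\psi_m(y)$.*

*(c) If $m\ge\rho^2\ln^2y$, then $\psi_m(y)\ge e^{-1/2}y^\kappa$.*

*Proof.* (a) With $v=y^{1/m}$, the logarithms of the two terms of $\psi_m$ have derivatives $\kappa$ and $\rho v/(1+\rho(v-1))$ with respect to $\ln y$. Both are at most $\rho$.

(b) The second term equals $y\,a_m^m$, where $a_m=\rho-(\rho-1)y^{-1/m}$ lies in $[1,\rho]$ and is non-increasing in $m$.

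(c) The logarithm of the second term is at least
$$m\ln\Big(1+\frac{\rho\ln y}m\Big)\ge\rho\ln y-\frac{\rho^2\ln^2y}{2m}\ge\kappa\ln y-\frac12.\qquad∎$$

*Proof of Corollary 3.* We always have $1\le\Phi\le\delta^{2-\kappa}$. This gives part 1 and, with Lemma 11(c) at $y=1/\delta$, part 2.

For part 3, put $v=y^{1/S}$. The convex function $v^\kappa$ meets the line $1+\rho(v-1)$ at $v=1$ and $v=1/\gamma$. Hence $(\psi_S(y)/y^2)^{1/S}$ equals $v^{\kappa-2}$ on $[1,1/\gamma]$, and equals $(1+\rho(v-1))/v^2$ afterwards. The latter expression increases up to $2-2/\rho$ and then decreases. The maximum is thus attained at $v_0\le2\le\delta^{-1/S}$, and it is at least $\gamma^2/c>1$. ∎

## C Missing Proofs in Section 5

### C.1 Proof of Proposition 4

We first check, as in [ZJD21], that the Lipschitz function $V\mapsto\hat PV+b(V)$ is monotone on $[0,1]^S$. Where $\hat\sigma(V)>4\sqrt{\iota/n}$, its derivative in $V(s')$ is
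$$\hat P(s')\Big(1+4\sqrt{\iota/n}\;\frac{V(s')-\hat PV}{\hat\sigma(V)}\Big)\ge0.$$
Elsewhere $b$ takes its minimum value, so the derivative, where it exists, is $\hat P(s')$. Thus $F_{x,n}$ is continuous and monotone.

The backups therefore decrease during the iteration in step 3, and passing to the limit gives $Q_t=\min\{Q_{t-1},F_t\}$. Between updates nothing changes, and the identity persists.

By Lemma 8(b) and a union bound, with probability at least $1-2SAJe^{-\iota}\ge1-p/3$ we have $F_{x,n}(V^*)\ge Q^*(x)$ for all $x$ and all stage sizes $n$. The cases $n\le1$ are trivial. Call this event $E_1$. On $E_1$, monotonicity shows that each iteration preserves $Q\ge Q^*$. ∎

### C.2 Proof of Lemma 5

First,
$$D-u=(\gamma-\beta)(I-\beta P)^{-1}PD\in[0,1]^S.\tag{2}$$
Hence $\tilde D=D-(\beta/\gamma)u$, a convex combination of $D$ and $D-u$, lies in $[0,1]^S$. It satisfies $(I-\gamma P)\tilde D=(1-\beta/\gamma)u$. Also $1-\beta/\gamma=1-\gamma^{\kappa-1}\le(\kappa-1)(1-\gamma)$. Let $(X_i)_{i\ge0}$ be the chain started at $s$. Unrolling the equation for $\tilde D$ up to any stopping time $T$ gives
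$$D(s)\le u^+(s)+(\kappa-1)(1-\gamma)\,\mathbb E\sum_{i<T}\gamma^iu^+(X_i)+\mathbb E\gamma^T.\tag{3}$$

Assume $\Gamma(s)<\mu$. We show that $D(s)\le\delta$. Put
$$\delta_0=\frac{\kappa\delta}{\kappa+1},\qquad \xi=\sqrt{e^4\Phi\mu}=\frac{\delta}{4\kappa^2B\ln(5/\delta)}.$$
By Lemma 11(a) and $(1+1/\kappa)^\rho\le e^4$, we have $\psi_S(y)\le e^4\Phi y^2$ for $1\le y\le1/\delta_0$.

For $a>0$, let $T_a$ be the first time that $\sqrt{\Gamma(X_i)}\ge a$, and let $q(a)=\mathbb E\gamma^{T_a}$. Since $\beta^i\Gamma(X_i)$ is a nonnegative supermartingale, $a^2\,\mathbb E\beta^{T_a}\le\Gamma(s)<\mu$. If $q(a)\ge\delta_0$, Lemma 10 now gives
$$a^2\le\mu\,\psi_S(1/q(a))\le\xi^2/q(a)^2.$$
Therefore $q(a)\le\max\{\delta_0,\xi/a\}$ for every $a$.

Take $T=T_{a_0}$ with $a_0=\xi/\delta_0$. Then $\mathbb E\gamma^T\le\delta_0$. For $i<T$ we have $\sqrt{\Gamma(X_i)}\le\int_0^{a_0}\mathbb I[i\ge T_a]\,da$, so
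$$(1-\gamma)\,\mathbb E\sum_{i<T}\gamma^i\sqrt{\Gamma(X_i)}\le\int_0^{a_0}q(a)\,da\le\int_0^{a_0}\min\{1,\xi/a\}\,da\le\xi\ln(5/\delta).$$
Finally, $\sqrt{\Gamma(s)}\le\xi$. Substituting the assumed bound on $u$ into (3) gives
$$D(s)\le\kappa\Big(B\xi\ln(5/\delta)+\frac\delta{4\kappa^2}\Big)+\delta_0=\frac{\delta}{2\kappa}+\delta_0\le\delta.\qquad∎$$

### C.3 Proof of Lemma 6

Let $\tilde g_t=1$ if $t$ is an update step, and $\tilde g_t=g_t^z(x_t)$ otherwise. A pair is executed at most once with $n=0$, and at most $2^i$ times with $n=2^i<2^J$. There are at most $SA(J+1)$ update steps. Hence, always,
$$\sum_t\tilde g_t\le M:=2(J+1)|z|.$$

Let $\Gamma_t^{(l)}$ be the $l$-th iterate of (1) from zero, and let $Y_{t,l}=1-\prod_{i=t}^{t+l-1}(1-\tilde g_i)\in[0,1]$. We claim that
$$\mathbb E[Y_{t,l}\mid\mathcal F_t]\ge\Gamma_t^{(l)}(s_t).$$
This is trivial for $l=0$. For the induction step, condition on $a_t=\pi_t(s_t)$, which has probability at least $c\ge\beta$. If $t$ is then an update step, $Y_{t,l}=1$. Otherwise $\Gamma_{t+1}^{(l-1)}=\Gamma_t^{(l-1)}$ and $Y_{t,l}=g+(1-g)Y_{t+1,l-1}$, where $g=g_t^z(s_t)$. In both cases the conditional mean is at least $g+(1-g)(P_t\Gamma_t^{(l-1)})(s_t)$, which proves the claim.

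Let $L=\lceil\ln(2/\mu)/\ln(1/\beta)\rceil$, so that $\Gamma_t^{(L)}\ge\Gamma_t^z-\mu/2$. Let $\tau_1$ be the first time with $\Gamma_t^z(s_t)\ge\mu$, and let $\tau_{k+1}$ be the first such time that is at least $\tau_k+L$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
$$\mathbb E[e^{-Y_{\tau_k,L}}\mid\mathcal F_{\tau_k}]\le e^{-\mu/4}\quad\text{on }\{\tau_k<\infty\}.$$
The blocks are disjoint, so $\sum_kY_{\tau_k,L}\le M$. Consequently
$$\mathbb P[\tau_N<\infty]\le e^M\,\mathbb E\Big[\mathbb I[\tau_N<\infty]\,e^{-\sum_{k\le N}Y_{\tau_k,L}}\Big]\le e^{M-N\mu/4}.$$
Take $N=\lceil4(M+\zeta)/\mu\rceil$. If $\tau_N=\infty$, at most $(N-1)L$ times are counted. ∎

### C.4 Proof of Lemma 7

**Flows.** Define the drift of $f$ by $\partial f(s,a)=P_{s,a}f-f(s)$. A *flow* is a vector $w\in\mathbb R_{\ge0}^{SA}$ such that
$$\langle w,1\rangle\le H\qquad\text{and}\qquad|\langle w,\partial f\rangle|\le\max f-\min f\ \text{ for all }f.$$
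For $\theta\in\mathbb R_{\ge0}^{SA}$, define the finite seminorm
$$[f]_\theta=\max_{w\text{ a flow}}\frac{\langle w,|\partial f|\rangle}{1+\langle w,\theta\rangle}.$$
It depends only on $\theta$ and the true MDP.

**A multiscale decomposition.** Given $\theta$ and $V\in[0,1]^S$, let $W_0=0$. For $1\le j\le J$, let $W_j$ minimize $[\cdot]_\theta$ over the cell
$$\{f\in[0,1]^S:\lfloor2^jV\rfloor\le2^jf\le\lfloor2^jV\rfloor+1\},$$
with ties broken by a fixed rule. These cells are nested and contain $V$. Put $f_j=W_j-W_{j-1}$ and $d_j=2^{1-j}$. Then $f_j$ is determined by $(\theta,\lfloor2^jV\rfloor)$, and
$$\|f_j\|_\infty\le d_j,\qquad[f_j]_\theta\le2[V]_\theta,\qquad\Big\|V-\sum_jf_j\Big\|_\infty\le2^{-J}.\tag{4}$$

Define the *slack* $o_t=F_t-Q_t\in[0,1]$, and let $\tilde o_t$ be $o_t$ rounded up to $\{2^{-J},\dots,1/2,1\}$. For a budget $z$, apply the decomposition to $V_t$ with $\theta=J\ell_t^z+\tilde o_t$. Set
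$$\Sigma_t^z(x)=\sum_{j=1}^J\frac{\sigma_x^2(f_j)}{d_j},\qquad h_t(x)=|F_t(x)-r(x)-\gamma P_xV_t|\le1.$$

**Lemma 12.** *On an event $E_2$ of probability at least $1-p/3$, some $z\in\mathcal Z$ with $|z|=O(SA(J^3+\iota))$ satisfies, for all $t$,*
$$h_t\le8\sqrt{\Sigma_t^z\,\ell_t^z}+36\,\ell_t^z.\tag{5}$$

*Proof.* **Counting.** If $n_t(x)=n_{t-1}(x)$, Proposition 4 and monotonicity give
$$o_t(x)=(F_t(x)-Q_{t-1}(x))^+\le o_{t-1}(x).$$
Order the possible values of $(n(x),\tilde o(x))$ by increasing $n$, and then by decreasing $\tilde o$. The sequence $(n_t,\tilde o_t)_t$ is then a chain in a product of $SA$ linear orders of size $O(J^2)$. For each $j$, the sequence $(\lfloor2^jV_t\rfloor)_t$ is a chain in $\{0,\dots,2^j\}^S$.

A *code at scale $j$* is a triple of maximal chains, one in each of these two products and one in $\mathcal Z$. Choosing one element from each chain determines $\theta$ and the cell, and hence a function $f_j$. So each code defines a deterministic family of functions bounded by $d_j$.

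A product of $k$ linear orders of size $l+1$ has at most $k^{kl}$ maximal chains, each of size $kl+1$. Since $\ln(SA)\le J$, there are $\exp(O(SAJ^3+S2^jJ))$ codes, and each family has size $e^{O(J)}$.

**Concentration.** Fix a code at scale $j$. Let $\zeta_{x,j}$ be the least $\zeta\ge0$ such that, for every $f$ in its family and every $n\in\{1,2,4,\dots,2^J\}$,
$$|(\hat P_{x,n}-P_x)f|\le\sigma_x(f)\sqrt{\frac{2\zeta}n}+\frac{2d_j\zeta}n,\qquad\hat\sigma_{x,n}(f)\le\sigma_x(f)+2d_j\sqrt{\frac\zeta n}.\tag{6}$$
Apply Lemma 8(a) to $\pm f$ and to $(f-P_xf)^2$. The last function lies in $[0,4d_j^2]$ and has variance at most $4d_j^2\sigma_x^2(f)$. A union bound gives $\mathbb P[\zeta_{x,j}>\zeta]\le e^{O(J)-\zeta}$, so $\mathbb Ee^{\zeta_{x,j}/2}\le e^{O(J)}$.

For a fixed code, these variables are independent over $x$. Markov's inequality and a union bound give an event $E_2$ of probability at least $1-p/3$ on which, for all scales and all codes,
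$$\sum_x\zeta_{x,j}=O(SAJ^3+S2^jJ+\iota).\tag{7}$$

**Choosing the budget.** Start from $z\equiv\iota$. As long as (5) fails at some $(t,x)$, double $z_x$. Since $h_t\le1$, failure is impossible if $n_t(x)=0$ or $z_x\ge2^J$. So the procedure terminates, and it traces a chain in $\mathcal Z$.

At each scale, choose a code containing the three realized chains, and put $Z_x=\sum_jd_j\zeta_{x,j}$. By (7), $\sum_xZ_x=O(SAJ^3+\iota)$.

Consider any budget $z$ met by the procedure, and any $(t,x)$ with $n=n_t(x)\ge1$. Write $\Sigma=\Sigma_t^z(x)$. By (4), (6), $\sum_jd_j\le2$ and the Cauchy–Schwarz inequality,
$$|(\hat P_{x,n}-P_x)V_t|\le\sqrt{\frac{2\Sigma Z_x}n}+\frac{2Z_x+2}n,\qquad\hat\sigma_{x,n}(V_t)\le\sqrt{2\Sigma}+2\sqrt{\frac{2Z_x}n}+\frac1n.$$
Also $h_t(x)\le|(\hat P_{x,n}-P_x)V_t|+b_{x,n}(V_t)$ and $z_x\ge\iota\ge1$. If $z_x\ge Z_x$, these bounds give
$$h_t(x)\le5\sqrt{2\Sigma z_x/n}+(24+8\sqrt2)\,z_x/n,$$
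which implies (5) at $(t,x)$. Thus $z_x$ is doubled only while it is below $Z_x$, and the final budget satisfies $z_x\le\iota+2Z_x$. ∎

**Lemma 13.** *Suppose (5) holds at time $t$. Let $w$ be a flow supported on the pairs $(s,\pi_t(s))$, and put $G=\langle w,\ell_t^z\rangle$. Then $\langle w,h_t\rangle=O(\sqrt{JG}+JG)$.*

*Proof.* We drop the indices $t$ and $z$. Since $|(1-\gamma)P_xV-r(x)|\le1/H$, we have $|P_xV-F(x)|\le h(x)+1/H$. Moreover $V(s)\ge Q(s,a)=F(s,a)-o(s,a)$, with equality on greedy pairs. Hence
$$\partial V\le o+h+1/H\ \text{ on all pairs},\qquad o\le\partial V+h+1/H\ \text{ on greedy pairs}.\tag{8}$$

We first show that $R=[V]_\theta$ is $O(1)$. Let $w'$ be any flow. For $x=(s,a)$ and any $f$,
$$\sigma_x^2(f)\le P_x(f-f(s))^2=\partial(f^2)(x)-2f(s)\,\partial f(x).$$
Thus $\langle w',\sigma^2(f_j)\rangle\le d_j^2+2d_j\langle w',|\partial f_j|\rangle$, and (4) gives
$$\langle w',\Sigma\rangle\le(2+4JR)(1+\langle w',\theta\rangle).\tag{9}$$
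By (5) and the AM–GM inequality, $h\le\Sigma/(16J)+292J\ell$. Using $|\partial V|=2(\partial V)^+-\partial V$ and (8),
$$\langle w',|\partial V|\rangle\le3+2\langle w',o+h\rangle\le3+584\langle w',\theta\rangle+\frac{\langle w',\Sigma\rangle}{8J}.$$
Insert (9), divide by $1+\langle w',\theta\rangle$, and maximize over $w'$. This yields $R\le585+R/2$, so $R=O(1)$.

Now let $U=\langle w,h\rangle$. The second part of (8) gives $\langle w,o\rangle\le2+U$. Since $\tilde o\le2o+1/H$, we get $\langle w,\theta\rangle\le JG+2U+5$. By (5), (9) and Cauchy–Schwarz,
$$U\le O\big(\sqrt{JG\,(1+JG+U)}\big)+36G.$$
Solving for $U$ proves the lemma. ∎

*Proof of Lemma 7.* Take $z$ from Lemma 12, fix $t$ and $s$, and drop the indices. Let $(X_i)$ be the chain of $\pi_t$ from $s$. Define
$$\omega_i=\beta^i\prod_{l\le i}(1-g(X_l)),\qquad w(x)=\mathbb E\sum_{i\ge0}\omega_i\,\mathbb I[(X_i,\pi_t(X_i))=x].$$
Then $\langle w,1\rangle\le H$. The weights $\omega_i\le1$ decrease to zero, and summation by parts gives
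$$\langle w,\partial f\rangle=\mathbb E\sum_i\omega_i\big(f(X_{i+1})-f(X_i)\big)=\mathbb E\sum_i(\omega_i-\omega_{i+1})\big(f(X_{i+1})-f(X_0)\big).$$
So $w$ is a flow.

On $E_1$ we have $D\in[0,1]^S$, so (2) gives $u\le1$. Since $Q\le F$, we have $\phi\le h$. Therefore
$$u=gu+(1-g)(\phi+\beta Pu)\le g+(1-g)(h+\beta Pu).$$
Unrolling this and comparing with (1) yields $u(s)\le\Gamma(s)/\beta+\langle w,h\rangle$.

The definition of $g$ gives $(1-g)\ell\le g+|z|2^{-J}$. Hence
$$G=\langle w,\ell\rangle\le\Gamma(s)/\beta+H|z|2^{-J}.$$
If $G\le1$, Lemma 13 gives $u(s)\le4\Gamma(s)+O(J)\sqrt G$. If $G>1$, then $u(s)\le1\le\sqrt G$. Since $\Gamma\le1$, the lemma follows in both cases. ∎

## D The Matching Lower Bound

In this appendix we prove Theorem 2. Relabel the actions so that $K(1\mid1)=c$. Since $c\ge1/2$, action 1 is executed with probability at most $c$, whatever is announced.

### D.1 The Hard Instances

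**The parameters.** Let $\alpha=\kappa/(\kappa+1)$ and $\lambda=\gamma^2\alpha^3$. Then $\lambda\ge2/27>\delta$ and $\lambda^\rho\ge(\beta^2e^{-3})^4=\Omega(1)$. Let $y_*$ attain the maximum defining $\Phi$, with $y_*=1$ if $c\ge\gamma^2$. Put
$$y=\max\{1,\lambda y_*\},\quad m=\min\{S-4,\lceil\rho^2\ln^2(1/\delta)\rceil\},\quad\Delta=\frac{\alpha\delta y}{\lambda},\quad\nu=\min\{1,\kappa/H\}.$$
Since $y\le\lambda/\delta$, we have $\Delta\le\alpha$. By Lemma 11(b) or (c), followed by Lemma 11(a),
$$\psi_m(y)/y^2\ge\rho^{-4}\psi_S(y)/y^2=\Omega(\kappa^{-4}\Phi).\tag{10}$$

Choose a length $l\le m$ and a probability $\vartheta$ as follows.

- If $y\ge\gamma^{-m}$, let $l=m$ and $\vartheta=(1/\gamma-1)/(y^{1/m}-1)$.
- Otherwise, let $l=\lfloor\ln y/\ln(1/\gamma)\rfloor$ and $\vartheta=1$.

Let $T$ be a sum of $l$ independent geometric variables on $\{1,2,\dots\}$ with success probability $\vartheta$. Since $\mathbb Ev^T=(1+(1/v-1)/\vartheta)^{-l}$ for $v\in(0,1)$, in both cases
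$$\mathbb E\gamma^T\ge1/y,\qquad\mathbb E\beta^T\le4/\psi_m(y).\tag{11}$$
Note that $l=0$ if $c\ge\gamma^2$, and $\beta=c$ otherwise.

**The MDP.** There are two states $\oplus,\ominus$ and $M=\lfloor(S-2)/(m+2)\rfloor=\Omega(S/m)$ gadgets. Any remaining states are unreachable. Each gadget consists of the following, in order.

1. A *waiting state*. Every action advances with probability $\nu$ and otherwise stays.
2. A *corridor* of $l$ states. Action 1 advances with probability $\vartheta$ and otherwise stays. Every other action returns to the waiting state.
3. A *decision state*. One unknown *good* action leads to $\oplus$ with probability $(1+\Delta)/2$. Every other action does so with probability $(1-\Delta)/2$. The alternative is $\ominus$.

The reward is $1/H$ at $\oplus$ and zero elsewhere. From $\oplus$ or $\ominus$, the process moves to a uniformly random waiting state with probability $\eta$, and otherwise stays. It starts at $\ominus$.

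**The mistakes.** First let $\eta=0$. The expected discount incurred in leaving a waiting state is $\gamma\nu/(1-\gamma+\gamma\nu)\ge\gamma\alpha$. By (11), a policy that misses the good action of a gadget loses at least
$$\gamma\alpha\cdot y^{-1}\cdot\gamma\Delta=\delta/\alpha>\delta$$
at that gadget's waiting state. A policy that does not choose action 1 at a corridor state has value zero there, while the optimal value is at least $\gamma\Delta/y>\delta$.

There are finitely many policies and instances, and values are continuous in $\eta$. Fix $\eta>0$ small enough that all these losses remain larger than $\delta$.

### D.2 Proof of Theorem 2

**The agent cannot avoid a gadget.** Suppose the number of mistakes is finite. Then the agent eventually always announces action 1 at the corridor state it occupies, and this action is executed with probability $c$. By the conditional Borel–Cantelli lemma, almost surely on this event, infinitely many visits to a state force infinitely many visits to the next one. This holds along each gadget, into $\{\oplus,\ominus\}$, and from there to every waiting state. Hence every waiting state is visited infinitely often.

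**Each gadget is slow to learn.** Fix a gadget, and fix the good actions of all the others. Each corridor state is passed, before a return to the waiting state, with probability at most $c\vartheta/(1-c(1-\vartheta))$. Between consecutive visits to the waiting state, the decision state is visited at most once. By (11), the conditional probability of such a visit is at most
$$q=4\nu/\psi_m(y).$$
The KL divergence from a bad action's transition to a good action's transition is
$$\mathrm{kl}=\Delta\ln\frac{1+\Delta}{1-\Delta}\le\frac{2\Delta^2}{1-\alpha}=O(\kappa\delta^2y^2).$$

Let $N=\lceil A/(8q\,\mathrm{kl})\rceil$. Let $\mathbb P_a$ be the law of the history up to the announcement at the $N$-th visit to the waiting state, when $a$ is the good action. If that visit never occurs, take the entire history. Let $\mathbb P_0$ be the same law when this gadget has no good action. The expected number of visits to the decision state in this history is at most $(N-1)q$. The chain rule for KL divergence therefore gives
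$$\sum_a\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le(N-1)\,q\,\mathrm{kl}\le A/8.$$

Let $R_a$ count those of the first $N$ visits to the waiting state at which the announced policy chooses $a$ at the decision state. Then $\sum_aR_a\le N$. By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_a\mathbb E_aR_a\le\frac NA+N\sqrt{\frac1{2A}\sum_a\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)}\le\frac{3N}4.$$

**Summing over gadgets.** Call one of the first $N$ visits to a waiting state *correct* if the announced policy chooses that gadget's good action. Averaging over independent uniform good actions, some instance has at most $3MN/4$ correct visits in expectation. By Markov's inequality, it has fewer than $7MN/8$ correct visits with probability at least $1/7$.

On that event, almost surely, either there are infinitely many mistakes or all $MN$ visits occur. In both cases the number of mistakes exceeds $MN/8$. Finally, by (10) and $m=O(\kappa^2\ln^2(1/\delta))$,
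$$MN=\Omega\Big(\frac Sm\cdot\frac{AH\,\psi_m(y)}{\kappa^2\delta^2y^2}\Big)=\Omega\Big(\frac{SAH\,\Phi}{\kappa^8\,\delta^2\ln^2(1/\delta)}\Big).$$
Substituting $\delta=\epsilon/H$ completes the proof. ∎
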